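# Trading Memory for Verifier Calls in Convex Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** The mechanisms of Lavi and Swamy (2011) turn a fractional solution with $n$ variables into a lottery over outcomes supplied by an integrality gap verifier. Cutting plane methods use about $n$ calls to the verifier but keep about $n^2$ bits between calls. The best lightweight technique keeps a single vector and uses about $n\varepsilon^{-2}$ calls for a welfare loss of $1+\varepsilon$. We study the range between them. For black-box techniques that keep $M$ bits between calls, and verifiers whose answers may depend on earlier calls, the optimal number of calls is $n^2/(M\varepsilon^2)$ up to polylogarithmic factors. This holds for $n\log^3 n\le M\le n^{2-\gamma}$ and $n^{-C}\le\varepsilon\le n/M$, where $\gamma$ and $C$ are positive constants. Computation between calls is not charged. The upper bound comes from a new randomized technique. The lower bound applies to randomized techniques and needs only a verified integrality gap of 2.

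**Keywords** convex decomposition · mechanism design · memory · oracle complexity · packing problems

## 1 Introduction

An approximation algorithm for an allocation problem does not by itself give a truthful mechanism. Lavi and Swamy (2011) showed how to obtain one when the algorithm verifies an integrality gap $\alpha$. Their mechanism solves the linear relaxation, divides the solution $x^*$ by $\alpha$, and writes the result as a lottery over integral outcomes. The last step calls the approximation algorithm many times.

Bichler, Fadaei and Kraft propose the *closest point method* (CP method) as a simple replacement for the ellipsoid method in this step. They compare it with a *multiplicative weights update method* (MWU method). Both methods choose the next query from a single vector that summarizes the lottery built so far. We ask how far such methods can be improved, and how many calls can be saved by remembering more.

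### 1.1 Related Work

The original decomposition technique is due to Carr and Vempala (2000). If a welfare loss of $1+\varepsilon$ is acceptable, their ellipsoid method can be replaced by a faster cutting plane method (Vaidya 1996; Lee et al 2015). This gives $O(n\log(n/\varepsilon))$ calls with roughly $n^2$ bits of memory. The CP method, first presented by Kraft et al (2014), uses $O(n^2\varepsilon^{-2})$ calls. The MWU method of Elbassioni et al (2016) uses $O(n\varepsilon^{-2}\log n)$ calls. If its target is rounded down to multiples of $\varepsilon/n$ and the remainder is covered by unit vectors, its state fits into $O(n\log(n/\varepsilon))$ bits.

Klein and Young (2015) prove lower bounds proportional to $\varepsilon^{-2}$ for Dantzig–Wolfe type methods. They do not restrict memory, so their bounds cannot exceed the cutting plane bound. Diakonikolas and Kornowski (2026) study packing and covering programs under a different kind of oracle access.

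Woodworth and Srebro (2019) asked how memory affects oracle complexity. Marsden et al (2022) proved the first tradeoff for convex optimization. See Menart et al (2026) for recent progress, and Yu and Blanchard (2026) for feasibility problems at very high accuracy. The closest work to ours is Blanchard (2024), on finding a point in a convex subset of the $d$-dimensional unit ball that contains a ball of radius $\varepsilon$. With $d^{1+\delta}$ bits, he obtains lower bounds whose exponent in $1/\varepsilon$ is about $2(1-\delta)/(1+\delta)$ for deterministic algorithms and $2(1-4\delta)$ for randomized ones. His oracles, like ours, change over time.

We use Blanchard's idea of a hierarchy of random subspaces whose revealed parts are periodically reset. We also use the principle of Marsden et al that many independent vectors near the kernel of a random matrix carry much information about that matrix. These constructions return dense real vectors. They do not explain the factor $n$ in the MWU bound, which is caused by sparse answers.

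### 1.2 Contribution

Our results concern black-box techniques with $M$ bits of memory and verifiers with state, as defined in Section 2.

First, we give a randomized technique that uses $O(nk\log^2(n/\varepsilon))$ bits and $O(n\log^2(n/\varepsilon)/(k\varepsilon^2))$ calls, for any integer $1\le k\le1/\varepsilon$ (Theorem 1). We make no claim about its running time.

Second, we prove that $n^2/(M\varepsilon^2\log^{O(1)}n)$ calls are necessary when $n\le M\le n^{2-\gamma}$ and $n^{-C}\le\varepsilon\le1/2$ (Theorem 2). The main difficulty is the factor $n^2/M$. To obtain it, we construct sparse constraints that must be read again and again, and we encode all constraints as 0-1 outcomes of one packing problem.

The bounds match up to polylogarithmic factors when, in addition, $M\ge n\log^3n$ and $\varepsilon\le n/M$. In this range calls and memory can be exchanged at a fixed product. In the same model, the MWU method is optimal up to polylogarithmic factors among techniques with nearly linear memory, for $\varepsilon\ge n^{-C}$.

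## 2 Setting

Let $X\subseteq[0,1]^n$ be a polytope that contains the unit vectors and has the *packing property*: every nonnegative point dominated by a point of $X$ lies in $X$. Let $x^*\in X$ and $y=x^*/\alpha$. An integral point $x\in X$ is a *valid answer* to a query $\mu\in\mathbb R^n_{\ge0}$ if $\alpha\,\mu\cdot x\ge\max_{x'\in X}\mu\cdot x'$. In particular, a valid answer satisfies $\mu\cdot x\ge\mu\cdot y$.

A *verifier* $\mathcal A$ returns a valid answer to every query. It may have *state*, which means that its choice among the valid answers may depend on earlier calls. A warm-started heuristic is an example. The guarantees of the techniques above hold for such verifiers.

A *black-box technique with $M$ bits* keeps a string in $\{0,1\}^M$ between calls. Its next query is an arbitrary function of this string, the input, the number of the call and a read-only random string. Its next memory string may also depend on the answer. It prints outcomes and nonnegative weights to a write-only output, and the normalized weights define a lottery. Every printed outcome must be dominated by an answer or by a unit vector. The technique *succeeds* if the mean of the lottery dominates $y/(1+\varepsilon)$. As Bichler et al explain, domination suffices for the mechanism.

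### 2.1 Prerequisites

We write $a_+=\max\{a,0\}$ and $\mathrm{sv}_i$ for the $i$-th largest singular value. We use the following standard facts.

1. For a log-concave density, every closed halfspace containing the centroid has at least a $1/e$ fraction of the mass (Lovász and Vempala 2007).
2. For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the events $\mathrm{sv}_1>\sqrt a+\sqrt b+t$ and $\mathrm{sv}_b<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).
3. A standard Gaussian vector has distance at least $t$ from a given set of measure at least $1/2$ with probability at most $e^{-t^2/2}$ (Ledoux 2001).
4. A standard Gaussian vector in $\mathbb R^\nu$ has squared distance at most $e^{-3}\nu$ from a given point with probability at most $e^{-\nu}$. To see this, multiply the maximum density by the volume of the ball.
5. There is a constant $c_0>0$ and, for every $b$, a Euclidean isometry $E:\mathbb R^b\to\mathbb R^{2b}$ with $\|Ev\|_1\ge c_0\sqrt b\,\|v\|$ (Kashin 1977). By duality, $E^\top[-1,1]^{2b}$ contains the ball of radius $c_0\sqrt b$.
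6. Every subset of the unit ball of a $\nu$-dimensional normed space has an $r$-net of size at most $(1+2/r)^\nu$. For a $1/2$-net of the Euclidean sphere, every $v$ has a net point $z$ with $z\cdot v\ge\|v\|/2$.

## 3 The Sketched Centroid Method

The MWU method takes small steps because a single answer covers the components unevenly. Our technique works in rounds. In each round it makes about $n$ queries close to the current weights and combines the answers so that they cover the components almost evenly. This permits a step that is $k$ times longer. The nested loops follow the pattern of proximal methods (Nemirovski 2004; Carmon et al 2019).

The answers of a round do not fit into memory, so we keep two sparse random sketches of each. The first is used to choose the queries and the combination. The second gives an unbiased estimate of what the combination covers.

Let $n\ge2$, $0<\varepsilon\le1/10$ and $1\le k\le1/\varepsilon$. For a sufficiently large absolute constant $C_1$, set
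$$\eta=10^{-4}k\varepsilon,\qquad N=\lceil C_1n\ln(n/\varepsilon)\rceil,\qquad Q=\lceil1000\ln(20n)/(\eta\varepsilon)\rceil.$$
Let $w_j=y_j+1/n$ and $b_j=y_j/w_j$. Each round has a probability vector $p$. In this section only, we write $\langle u,v\rangle=\sum_jp_ju_jv_j$ and $\|u\|^2=\langle u,u\rangle$. Squares of vectors are taken componentwise.

A *sketch* of $h\ge0$ rounds each $h_j$, independently and without bias, to one of the two neighbouring multiples of $\rho_j=1/(k(p_j+1/n))$. The result is nonzero with probability at most $h_j/\rho_j$. The error $\xi_j$ satisfies $|\xi_j|\le\rho_j$ and
$$\mathbb E\xi_j^2\le\rho_jh_j,\qquad \mathbb Ee^{t\xi_j}\le e^{t^2\rho_jh_j}\quad\text{for }|t|\rho_j\le1.\tag{1}$$

Step $i$ of a round produces a weight $\omega_i\in(0,1]$ and a scaled answer $h_i\in[0,n]^n$. They define a convex function on $[-1,1]^n$,
$$F_i(\theta)=\langle h_i-\omega_ib,\mathbf 1+\eta\theta\rangle+\omega_i(\eta\|\theta\|^2+2\varepsilon).$$
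Its stored version $\hat F_i$ uses a sketch $\hat h_i$ in the term $\eta\langle h_i,\theta\rangle$, and rounds the constant $\langle h_i,\mathbf 1\rangle$ down to a multiple of $\varepsilon/8$.

**Algorithm 1:** SketchedCentroidDecomposition

Start with $S=0\in\mathbb R^n$ and perform the following round $Q$ times.

1. Let $p$ be the probability vector with $p_j\propto e^{-\eta S_j/4}$. Set $\ell=0$.
2. For $i=1,\dots,N$:
   - Let $\theta_i$ be the centroid of the density proportional to $\exp(-\sum_{i'<i}\hat F_{i'}(\theta)_+/\varepsilon)$ on $[-1,1]^n$.
   - Let $q$ be the probability vector with $q_j\propto e^{\ell_j/n}$. Set $r_j=\eta\theta_{ij}^2+\varepsilon q_j/p_j$.
   - Query $\mu_j=p_j(1+\eta\theta_{ij}-r_j)_+/w_j$. Obtain $x_i$ from the answer by setting the components with $\mu_j=0$ to zero. Print $x_i$ and set $g_j=x_{ij}/w_j$.
   - Let $\omega_i$ be the largest power of two not exceeding $\varepsilon/(\varepsilon+\langle g,r\rangle)$. Set $h_i=\omega_ig$ and add $h_i$ to $\ell$.
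   - Store $\omega_i$, $\hat F_i$ and a second, independent sketch $\tilde h_i$.
3. Choose $\lambda\in[0,1]^N$ maximizing $\min_{\theta\in[-1,1]^n}\sum_i\lambda_i\hat F_i(\theta)$.
4. Print weight $\lambda_i\omega_i$ for $x_i$ and weight $(2\varepsilon/n)\sum_i\lambda_i\omega_i$ for every unit vector.
5. Set $W=\frac1N\sum_i\lambda_i\omega_i$ and $\tilde z=\frac1{2N}\sum_i\lambda_i(\tilde h_i-\omega_ib)$. Add $\tilde z_j+\varepsilon W$, rounded down to a multiple of $\varepsilon/1000$, to each $S_j$.

The discount $r$ has two parts. The first limits the sketching error at $\theta_i$. The second prevents the scaled answers from piling up on a few components. Let $z=\frac1{2N}\sum_i\lambda_i(h_i-\omega_ib)$ be the vector that $\tilde z$ estimates.

**Lemma 1** *In every round, $\ell_j\le2N$ for all $j$. Conditioned on the earlier rounds, with probability at least $1-2e^{-N/8}$,*
$$\langle z,\mathbf 1\rangle+\varepsilon W\ge\frac\eta4\|z\|^2+\frac\varepsilon{70}.\tag{2}$$

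*Proof* Since $\mu\cdot x_i\ge\mu\cdot y$ and $g$ vanishes wherever $\mu$ does, we have $\langle g-b,\mathbf 1+\eta\theta_i-r\rangle\ge0$. Also, $\langle b,r\rangle\le\eta\|\theta_i\|^2+\varepsilon$. The choice of $\omega_i$ therefore gives
$$F_i(\theta_i)\ge\omega_i(\langle g,r\rangle+\varepsilon)\ge\varepsilon/2\qquad\text{and}\qquad\langle h_i,r\rangle\le\varepsilon.$$
The last inequality implies $\eta\langle h_i,\theta_i^2\rangle\le\varepsilon$ and $\sum_jq_jh_{ij}\le1$. As $h_{ij}\le n$, each step multiplies $\sum_je^{\ell_j/n}$ by at most $1+(e-1)/n$. Hence $\ell_j\le n\ln n+(e-1)N\le2N$. In particular, $z\in[-1,1]^n$.

Next we bound the value attained in line 3. Let $\xi_i=\hat h_i-h_i$. By (1) and $p_j\rho_j\le1/k$, the variance of $\eta\langle\xi_i,\theta_i\rangle$ is at most $\eta\varepsilon/k=10^{-4}\varepsilon^2$. By Chebyshev's inequality, $\hat F_i(\theta_i)\ge\varepsilon/4$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, this happens in at least $N/2$ steps, except with probability $e^{-N/8}$.

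In each such step, convexity gives $\hat F_i\ge\varepsilon/4$ on a halfspace containing $\theta_i$. By Fact 1, the unnormalized mass is multiplied by at most $1-(1-e^{-1/4})/e\le e^{-0.08}$. No step increases it. Thus $V=\sum_i(\hat F_i)_+/\varepsilon$ satisfies $\int e^{-V}\le2^ne^{-0.04N}$.

The function $V$ is convex and lies between $0$ and $2nN/\varepsilon$. Shrinking the cube by the factor $\varepsilon/(2nN)$ towards a minimizer gives a set on which $V\le\min V+1$. Consequently,
$$\min V\ge0.04N-n\ln(2nN/\varepsilon)-1\ge N/30.$$
By the minimax theorem, $\sum_i\lambda_i\hat F_i(\theta)\ge\varepsilon N/30$ on the whole cube.

It remains to remove the sketching error. Fix $\lambda'\in\{0,1\}^N$ and $\theta\in[-1,1]^n\cap\varepsilon\mathbb Z^n$. Applying (1) step by step gives
$$\mathbb E\exp\Big(\frac k4\sum_i\lambda_i'\langle\xi_i,\theta\rangle-\frac k{16}\sum_i\langle h_i,\theta^2\rangle\Big)\le1.$$
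Since $\sum_ih_{ij}\le2N$, Markov's inequality shows that, except with probability $e^{-3N}$,
$$\sum_i\lambda_i'\langle\xi_i,\theta\rangle\le\frac N2\|\theta\|^2+\frac{12N}k.$$
There are at most $2^N(3/\varepsilon)^n\le e^{2N}$ pairs $(\lambda',\theta)$. So, except with probability $e^{-N}$, the inequality holds for all of them. By linearity it then holds for all $\lambda'\in[0,1]^N$.

Now let $\theta$ be $-z$, rounded towards zero to multiples of $\varepsilon$. Then $\langle z,\theta\rangle\le-\|\theta\|^2$ and $\|\theta\|^2\ge\|z\|^2-2\varepsilon$. Using $W\le1$, we obtain
$$\frac\varepsilon{30}\le\frac1N\sum_i\lambda_i\hat F_i(\theta)\le2\langle z,\mathbf 1\rangle+2\varepsilon W-\frac\eta2\|\theta\|^2+\frac{12\eta}k.$$
As $\eta/k=10^{-4}\varepsilon$ and $\eta\le10^{-4}$, this implies (2). □

**Theorem 1** *Let $n\ge2$, $0<\varepsilon\le1/10$ and $1\le k\le1/\varepsilon$. Algorithm 1 makes $O(n\log^2(n/\varepsilon)/(k\varepsilon^2))$ calls and can be run with $O(nk\log^2(n/\varepsilon))$ bits between calls. For every verifier, with or without state, its lottery dominates $y/(1+5\varepsilon)$ with probability at least $2/3$.*

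*Proof* The number of calls is $QN$. We prove (a) the memory bound and (b) the domination.

We begin with (a). In one round, the conditional probabilities that the sketched entries are nonzero sum to at most $2\sum_j2N/\rho_j=8Nk$. By the exponential moment bound, more than $20Nk$ entries are nonzero with probability at most $e^{8(e-1)Nk-20Nk}\le e^{-N}$. In that case we abort.

Each nonzero entry is described by its position and an integer multiplier of $\rho_j$, which takes $O(\log(n/\varepsilon))$ bits. The same number of bits suffices for each rounded constant and each $S_j$. It also suffices for $\omega_i$ and $w_j\ell_j$, because $\langle g,r\rangle\le2n$ and $\omega_i$ is a power of two. Everything else can be recomputed. This proves (a).

For (b), we analyze the algorithm without aborts and add their probability at the end. Let $\kappa=\eta/4$ and $\zeta=\tilde z-z$. The second sketches influence neither the queries of their round nor $\lambda$, so we may draw them after line 3. By (1) and $\rho_j\le n/k$,
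$$\mathbb Ee^{\pm\kappa\zeta_j}\le\exp\Big(\frac{\kappa^2\rho_j\ell_j}{4N^2}\Big)\le e^{\kappa^2/k}\le e^{\kappa\varepsilon/1000}.\tag{3}$$
Moreover, $\sum_jp_je^{-\kappa z_j}\le\exp(-\kappa\langle z,\mathbf 1\rangle+\kappa^2\|z\|^2)$. So a round satisfying (2) multiplies $\sum_je^{-\kappa S_j}$ by a factor whose expectation is at most $e^{-\kappa\varepsilon(1/70-2/1000)}\le e^{-\kappa\varepsilon/100}$.

By Markov's inequality, the probability that all rounds satisfy (2) but some final $S_j$ is below $\varepsilon Q/200$ is at most $ne^{-\kappa\varepsilon Q/200}\le1/20$. By (3), the probability that some $\zeta_j$ sums to at least $\varepsilon Q/200$ over the rounds is at most $ne^{-\kappa\varepsilon Q/250}\le1/20$. An abort or a violation of (2) has probability at most $3Qe^{-N/8}\le1/10$.

Outside these events, the sum of $z_j+\varepsilon W$ over all rounds is positive for every $j$. Hence the weighted mean $\bar x$ of the outcomes $x_i$ satisfies
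$$\bar x_j\ge y_j-2\varepsilon w_j=(1-2\varepsilon)y_j-2\varepsilon/n.$$
With the unit vectors included, the lottery dominates $\frac{1-2\varepsilon}{1+2\varepsilon}y\ge y/(1+5\varepsilon)$. □

## 4 The Lower Bound

We first construct a packing instance in which an answer can express a linear inequality about a hidden point. We then describe a verifier that releases such inequalities slowly. The notation of Section 3 is not carried over, and $\|\cdot\|$ is again the Euclidean or operator norm.

### 4.1 The Packing Instance

Let $N=2^H$ with $H\ge3$. Let $0<\tau<1$ and $L=H+\lceil\log_2(6/\tau)\rceil$, and assume $\tau\le1/L$. The variables are *items* $(j,h,\sigma,c)$ with $j\in[N]$, $0\le h\le L$, $\sigma\in\{+1,-1\}$ and $c\in\{1,2,3\}$. We identify sets of items with 0-1 vectors. A point $\omega\in[-1,1]^N$ assigns the *sizes*
$$\mu^\omega_{j,h,\sigma,c}=2^{-h}\,\frac{1+\sigma\omega_j/5}2.$$
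A set is *safe* if its size is at most 1 for every $\omega$. Single items are safe.

Write $\hat h=\min\{h,H\}$. A *test set* is specified by a type $(h,\sigma)$ with $h<L$, a dyadic interval $I\subseteq[N]$ of length $2^{\hat h}$, and one option for each $j\in I$. For each $j\in I$ it contains:

- the item $(j,\hat h,-\sigma,1)$;
- the items $(j,h',\sigma,3)$ with $H<h'\le h$;
- one of the three *options* $\{(j,h,\sigma,1)\}$, $\{(j,h,\sigma,2)\}$ and $\{(j,h+1,\sigma,1),(j,h+1,\sigma,2)\}$.

Each $j\in I$ contributes size $2^{-\hat h}$, so every test set has size exactly 1 for every $\omega$.

Let $\bar y$ be the mean of a test set whose type, interval and options are chosen uniformly. Set $y=(1+\tau)\bar y$, $\alpha=2$ and $x^*=2y$. An item occurs in at most $L-1$ of the $2L$ types, so $\bar y\le(1-1/L)/2$ and $x^*<1$ componentwise. Let $Z$ be the family of unions of two safe sets. Let $X$ consist of the nonnegative points dominated by a point of $\mathrm{conv}(Z\cup\{x^*\})$.

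We call an answer *$\omega$-light* if its size under $\omega$ is at most 1. Since $\mu^\omega\cdot y=1+\tau$, a technique with $\varepsilon<\tau$ cannot succeed while all answers are $\omega$-light for one common $\omega$.

**Lemma 2** *Every query $\mu$ has a valid answer. Moreover, one of the following holds.*

*(a) Some safe set is a valid answer.*

*(b) The query determines vectors $w\in\mathbb R^N$ and $e\in\mathbb R^N_{\ge0}$ with $\sum_je_j\le440L^2\tau N$ and the following property. Suppose that a dyadic interval $I$, a vector $g\in[-1,1]^I$ and a point $\omega\in[-1,1]^N$ satisfy*
$$\sum_{j\in I}g_j(w_j-\omega_j)\ge\sum_{j\in I}e_j.\tag{4}$$
*Then there is a valid $\omega$-light answer that depends only on $\mu$, $I$ and $g$.*

*Proof* If the heaviest safe set has weight at least $\mu\cdot y$, it is valid and (a) holds. So assume that every safe set has weight less than $\mu\cdot y$. Then $x^*$ maximizes $\mu$ over $X$, and every set in $Z$ of weight at least $\mu\cdot y$ is valid. Such a set exists, because the union of two independent random test sets has mean $\bar y(2-\bar y)\ge y$.

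Scale $\mu$ so that $\mu\cdot\bar y=1$. We first show that $\mu$ is close to a vector of sizes. Let $r_{j,h,\sigma}$ be the difference between the largest and the smallest weight of the three options of $j$. Let $D_{j,h,\sigma}$ be $1+\tau$ minus the mean weight of the test sets of type $(h,\sigma)$ whose interval contains $j$. These numbers are nonnegative and sum to $2LN\tau$.

For a fixed type and interval $I$, the heaviest test set exceeds the mean by at least $\frac13\sum_{j\in I}r_{j,h,\sigma}$, and its weight is below $1+\tau$. Therefore
$$\sum_{j,h,\sigma}2^{\hat h}r_{j,h,\sigma}\le3\sum_{j,h,\sigma}D_{j,h,\sigma}=6LN\tau.$$
Write $\mu_{j,h,\sigma}$ for $\mu_{j,h,\sigma,1}$, and define
$$w_j=5(\mu_{j,0,+}-\mu_{j,0,-}),\qquad e_j'=|\mu_{j,0,+}+\mu_{j,0,-}-1|+2\sum_{h,\sigma}2^{\hat h}r_{j,h,\sigma}.$$
The two items in the absolute value form a test set of type $(0,+)$, so that term is at most $\tau+4D_{j,0,+}$. Hence $\sum_je'_j\le21LN\tau$.

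Comparing options gives $|2\mu_{j,h+1,\sigma}-\mu_{j,h,\sigma}|\le r_{j,h,\sigma}+r_{j,h+1,\sigma}$ for $h+1<L$. Telescoping yields $|2^h\mu_{j,h,\sigma}-\mu_{j,0,\sigma}|\le2\sum_{h'\le h}2^{h'}r_{j,h',\sigma}$. Since $h-\hat h$ is nondecreasing in $h$, we get
$$\Big|\mu_{j,h,\sigma}-2^{-h}\,\frac{1+\sigma w_j/5}2\Big|\le2^{-\hat h}e_j'\qquad\text{for }h<L.\tag{5}$$
Set $e_j=20(\tau+Le_j')$. Then $\sum_je_j\le440L^2\tau N$.

Now assume (4), and let $t=\min\{1,\sum_{j\in I}(g_jw_j-e_j)/|I|\}$. Then $-1\le\sum_{j\in I}g_j\omega_j/|I|\le t$. For $j\in I$ put
$$a_{j,\sigma}=(1-t/10+\sigma g_j/2)/|I|.$$
These numbers lie in $(0,2/|I|)$, and every $v\in\mathbb R^N$ satisfies
$$\sum_{j\in I,\sigma}a_{j,\sigma}\frac{1+\sigma v_j/5}2=1+\frac1{10}\Big(\frac1{|I|}\sum_{j\in I}g_jv_j-t\Big).\tag{6}$$
Let the answer $x$ contain $(j,h,\sigma,1)$ whenever $h<L$ and the binary digit of $a_{j,\sigma}$ with value $2^{-h}$ is 1. By (6) with $v=\omega$, the answer is $\omega$-light.

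To see that $x\in Z$, bound the size of each item by $0.6\cdot2^{-h}$. These bounds sum to at most $1.32$ over $x$. Collecting items until their bounds exceed $0.4$ splits $x$ into two safe sets.

Finally we bound the weight of $x$. Single items are safe, so $|w_j|\le10$. Dropping the digits with $h\ge L$ therefore changes (6) at $v=w$ by at most $6N2^{-L}\le\tau$. Each $j\in I$ contributes at most $2L$ items, all with $2^{-\hat h}\le1/|I|$. By (5) and (6),
$$\mu\cdot x\ge1+\frac1{10|I|}\sum_{j\in I}e_j-\tau-\frac{2L}{|I|}\sum_{j\in I}e'_j=1+\tau=\mu\cdot y.$$
So $x$ is valid. □

### 4.2 The Verifier

Fix $0<\gamma<1$ and $C>0$. Let $n$ be large, $n\le M\le n^{2-\gamma}$ and $\varepsilon\ge n^{-C}$. Hidden constants may depend on $\gamma$ and $C$.

The verifier has $P$ levels of dense constraints above one level of sparse constraints. Progress on a level will force the technique to work through the level below it many times. The dense levels produce the dependence on $\varepsilon$. The sparse level multiplies the number of calls by about $n^2/M$, and costs only a polylogarithmic factor in accuracy.

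Let $\Lambda$, $d$ and $k$ be the smallest powers of two with $\Lambda\ge\log^2n$, $d\ge n/\Lambda^2$ and $k\ge M\Lambda/d$. Then $k\ge\Lambda$ and $d/k\ge n^{\gamma/2}$. Set
$$K=\Lambda k,\quad b=4\Lambda k,\quad B=\frac d{4k},\quad N=2bB=2\Lambda d,\quad P=\lceil4C/\gamma\rceil+1.$$
For a power of two $s\in[k,d/\Lambda^3]$, let $s_p=s$ for $1\le p<P$, and let $s_P=d/(k\Lambda^2)$. Define thresholds by
$$\delta_P=1/\Lambda,\qquad\rho_p=\frac{\delta_p}6\sqrt{s_p/d},\qquad\delta_{p-1}=\rho_p/\Lambda^2\qquad(1\le p\le P).$$
This gives
$$\delta_0=\frac{(s/d)^{(P-1)/2}}{\Lambda^2(6\Lambda^2)^P\sqrt k}.\tag{7}$$
We call $s$ *admissible* if $\delta_0\ge\Lambda^6\varepsilon$. Until Theorem 2 we assume that $s$ is admissible.

We use the instance of Section 4.1 with $\tau=2\varepsilon$. Since $L=O(\log n)$, we have $\tau\le1/L$, there are at most $n$ items, and $\sum_je_j\le\Lambda^2\varepsilon N$. We divide $[N]$ into $B$ consecutive *blocks* of length $2b$.

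A sparse constraint sees only one block. We therefore need an encoding under which independent vectors remain largely independent within many single blocks. The next lemma is a real analogue of the subspace designs of Guruswami and Xing (2013).

**Lemma 3** *There are matrices $\Phi_1,\dots,\Phi_B\in\mathbb R^{b\times d}$ whose stacked matrix has norm at most $3\sqrt B$ and which have the following property. For $j\in\{1,k\}$ and every $U\in\mathbb R^{d\times j}$ with orthonormal columns, at least $B/2$ indices $\beta$ satisfy $\mathrm{sv}_{\lceil j/2\rceil}(\Phi_\beta U)\ge1/4$.*

*Proof* Choose independent Gaussian entries of variance $1/b$. By Fact 2, the norm bound holds with probability $1-o(1)$.

Let $f(Y)$ be the Frobenius distance from a $b\times j$ matrix $Y$ to the set of matrices with $\mathrm{sv}_j\ge\sqrt b/2$. Since $j\le b/16$, this set has standard Gaussian measure at least $1/2$. Put $t=\sqrt{bj/128}$. For fixed $U$, Fact 3 shows that $f(\sqrt b\,\Phi_\beta U)\ge t$ holds for at least $B/4$ indices with probability at most $2^Be^{-\Lambda dj/1024}$. The matrices $U$ have a $1/100$-net in operator norm of size at most $201^{dj}$. So with probability $1-o(1)$ this event occurs for no net point.

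For arbitrary $U$ and its nearest net point $U'$, we have $\sum_\beta\|\sqrt b\,\Phi_\beta(U-U')\|_F^2\le9bBj/10^4$. Fewer than $B/4$ of these terms reach $t^2$. Hence $f(\sqrt b\,\Phi_\beta U)<2t$ for at least $B/2$ indices.

On the other hand, if $\mathrm{sv}_{\lceil j/2\rceil}(Y)<\sqrt b/4$, then at least $j/2$ singular values of $Y$ are below $\sqrt b/4$. The vector of singular values is 1-Lipschitz in the Frobenius norm, so $f(Y)\ge\sqrt{bj/32}=2t$. □

Fix these matrices and the isometry $E$ of Fact 5. Define $\Psi:\mathbb R^d\to\mathbb R^N$ by letting block $\beta$ of $\Psi u$ be $(\sqrt b/\Lambda)E\Phi_\beta u$. Lemma 3 with $j=1$ gives
$$\|\Psi\|\le3\sqrt{d/\Lambda}\qquad\text{and}\qquad\|\Psi u\|_1\ge\frac{c_0N}{16\Lambda}\|u\|.\tag{8}$$

The *hidden data* of the verifier have independent centered Gaussian entries. They are:

- a vector $u^*\in\mathbb R^d$ with variances $1/d$;
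- matrices $A_1,\dots,A_{P-1}\in\mathbb R^{m\times d}$ with variances $1/d$, where $m=\lfloor d/(4P)\rfloor$;
- matrices $G_1,\dots,G_B\in\mathbb R^{k\times b}$ with variances $1/b$.

Let $A_P$ be the $d\times d$ identity and $\omega=\Psi u^*$. The data are *regular* if $\|u^*\|\le2$, $\omega\in[-1,1]^N$, and all $A_p$ and $G_\beta$ have norm at most 3. By Fact 2 and (8), they are regular with probability $1-o(1)$. If they are not, the verifier *gives up* at once. After giving up, it returns arbitrary valid answers.

For each level $p$, split the rows of $A_p$ into at most $d/s_p$ groups of size at most $s_p$. The *codewords* of level $p$ are the points of fixed $1/2$-nets of the unit spheres of these groups, extended by zeros. There are $e^{O(s_p)}$ of them, and every vector $a$ has a codeword $z$ with $z\cdot a\ge\frac12\sqrt{s_p/d}\,\|a\|$. The codewords for the blocks are the at most $5^k$ points of a $1/2$-net of the unit sphere of $\mathbb R^k$.

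The state of the verifier is one list of codewords per level, initially empty. The lists define the convex set
$$\mathcal K=\{u:\|u\|\le2,\ z\cdot A_p(u-u^*)=0\text{ for all }p\text{ and all }z\text{ in list }p\},$$
which contains $u^*$. In case (a) of Lemma 2, the verifier returns a valid safe set. Otherwise it takes the first applicable step below. Every choice follows a fixed measurable rule that uses only the objects defining that choice.

1. Let $u\in\mathcal K$ minimize $\|w-\Psi u\|_1$. Suppose the minimum exceeds $\Lambda^2\varepsilon N$. By the minimax theorem, some $g\in[-1,1]^N$ satisfies $g\cdot(w-\Psi u')\ge\Lambda^2\varepsilon N$ for all $u'\in\mathcal K$. Answer by Lemma 2 with this $g$ and $I=[N]$.
2. Let $\Delta=u-u^*$. Call a block *erased* if the mean of $e_j+|w_j-(\Psi u)_j|$ over it exceeds $2\Lambda^4\varepsilon$. Suppose some block $\beta$ is not erased and has $\|G_\beta\Phi_\beta\Delta\|>\delta_0$. Choose a codeword $z$ with $z\cdot G_\beta\Phi_\beta\Delta\ge\delta_0/2$, and then $g\in[-1,1]^{2b}$ with $E^\top g=(c_0\sqrt b/3)G_\beta^\top z$. Answer by Lemma 2 with this $g$ and the block as $I$.
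3. Suppose some level has $\|A_p\Delta\|>\delta_p$, and take the smallest such $p$. Append to list $p$ a codeword $z$ with $z\cdot A_p\Delta\ge3\rho_p$. Answer as in Step 1, using the new set $\mathcal K$. If list $p$ now has $K$ entries, empty it.
4. Give up.

We check that (4) holds in the first three steps. In Step 1, take $u'=u^*$.

In Step 2, the vector $g$ exists by Fact 5. Its product with block $\beta$ of $\Psi\Delta$ is at least $c_0b\delta_0/(6\Lambda)\ge2b\cdot2\Lambda^4\varepsilon$. As the block is not erased, (4) follows.

In Step 3, every point of the new set $\mathcal K$ has distance at least $\rho_p\ge\delta_0$ from $u$. By (8), its image under $\Psi$ has $\ell_1$ distance at least $c_0N\delta_0/(16\Lambda)-\Lambda^2\varepsilon N>\Lambda^2\varepsilon N$ from $w$. So Step 1 applies.

Consequently, all answers are valid, and they are $\omega$-light until the verifier gives up. Note also that at most $B/\Lambda^2$ blocks are erased in any call that gets past Step 1.

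### 4.3 Counting the Calls

An *epoch* of level $p$ consists of the $K$ calls that fill list $p$ once. Its *window* is the interval of calls from the first to the last of these. Different epochs of one level have disjoint windows.

Let $D$ be the matrix whose columns $\Delta_1,\dots,\Delta_K$ are the vectors $\Delta$ of an epoch of level $p$. The vector $A_p^\top z$ added with $\Delta_i$ has norm at most 3. Its product with $\Delta_i$ is at least $3\rho_p$, and it is orthogonal to all later columns. So each column has distance at least $\rho_p$ from the span of the later ones, and the singular values of $D$ have product at least $\rho_p^K$.

No singular value exceeds $4\sqrt K$. If $r$ of them are at least $\rho_p/2$, it follows that $2^K\le(8\sqrt K/\rho_p)^r$. Hence $r\ge K/O(\log n)\ge k$, that is,
$$\mathrm{sv}_k(D)\ge\rho_p/2.\tag{9}$$

**Lemma 4** *Fix a technique with $M$ bits and its random string. With probability $1-o(1)$, uniformly in these choices, the hidden data are regular and the following statements hold during the first $\lceil n/\varepsilon^2\rceil$ calls.*

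*(a) For $1\le p<P$, every window of level $p+1$ contains at least $dk/(\Lambda s)$ calls that append to list $p$.*

*(b) Every window of level 1 contains at least $d/(4\Lambda)$ calls answered in Step 2.*

*(c) The verifier does not give up before an epoch of level $P$ is complete.*

*Proof* In each case we show that a violation has a short *description*, from which the run can be replayed with only partial access to the hidden data. We bound the probability of a violation for each fixed description and then take a union bound. A replay is discarded if it reaches an undefined step or fails to produce the objects named below.

We begin with (a). Condition on all hidden data except $A_p$. A description consists of:

- the number of the first call of the window;
- the memory string and all lists before that call;
- the fewer than $dk/(\Lambda s)$ calls in the window that append to list $p$, together with their codewords.

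The number of a call takes $O(\log n)$ bits. We have $M\le dk/\Lambda$, and all group sizes $s_1,\dots,s_P$ lie between $\Lambda$ and $d/\Lambda^2$. So there are $e^{O(dk/\Lambda)}$ descriptions.

Fix one, and let $\Pi$ be the orthogonal projection onto the span of its codewords of level $p$. The rank of $\Pi$ is at most $K+d/\Lambda\le m/2$. Replay the window, reading the outcome of each test of level $p$ from the description. The replay uses $A_p$ only through vectors $A_p^\top z$ for described codewords $z$. So the matrix $D$ that it produces for the epoch of level $p+1$ is independent of $(I-\Pi)A_p$.

If the description belongs to a true violation, then $D$ satisfies (9) for level $p+1$. Moreover, every column passed the test of level $p$, so $\|A_pD\|_F^2\le K\delta_p^2$. Let $U$ contain the first $k$ left singular vectors of $D$. Then
$$d\,\|(I-\Pi)A_pU\|_F^2\le\frac{4dK\delta_p^2}{\rho_{p+1}^2}=\frac{4dk}{\Lambda^3}.$$
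Given the replay, the left side is the squared norm of a standard Gaussian vector of dimension at least $mk/2=\Omega(dk)$. By Fact 4, the inequality has probability $e^{-\Omega(dk)}$. The union bound proves (a).

We continue with (b). Condition on $u^*$ and all $A_p$. The last part of the description is now the list of the fewer than $d/(4\Lambda)$ calls answered in Step 2, with their blocks and codewords. Again there are $e^{O(dk/\Lambda)}$ descriptions. Fix one, and let $\Pi_\beta$ project onto the span of its codewords for block $\beta$. The replay determines $D$ and the erased blocks of every call from the matrices $\Pi_\beta G_\beta$ alone.

Suppose that $D$ satisfies (9) for level 1. Applying Lemma 3 to its first $k$ left singular vectors shows that at least $B/2$ blocks have $\mathrm{sv}_{k/2}(\Phi_\beta D)\ge\rho_1/8$. We discard two kinds of blocks. At most $4B/\Lambda$ blocks are erased in more than $k/4$ of the $K$ calls of the epoch. At most $2B/\Lambda$ blocks have more than $k/2$ described codewords. At least $B/4$ blocks remain.

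For a remaining block, let $Y_\beta$ consist of the columns of $\Phi_\beta D$ from calls in which $\beta$ was not erased. At most $k/4$ columns are deleted, so $\mathrm{sv}_{k/4}(Y_\beta)\ge\rho_1/8$ by interlacing. In a true violation these calls got past Step 2, so $\|G_\beta Y_\beta\|_F^2\le K\delta_0^2$. Let $U_\beta$ contain the first $k/4$ left singular vectors of $Y_\beta$. Then
$$b\,\|(I-\Pi_\beta)G_\beta U_\beta\|_F^2\le\frac{64bK\delta_0^2}{\rho_1^2}=\frac{256k^2}{\Lambda^2}.$$
Given the replay, the left sides are squared norms of independent standard Gaussian vectors, each of dimension at least $k^2/8$. By Fact 4, all these inequalities hold with probability at most $e^{-Bk^2/32}=e^{-dk/128}$. The union bound proves (b).

For (c), condition on all matrices. A description lists the call at which the verifier gives up and the fewer than $K$ earlier calls that append to list $P$, with their codewords. There are $e^{O(Ks_P)}=e^{O(d/\Lambda)}$ descriptions.

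For a fixed description, replay the run from the beginning. This needs only the vectors $A_pu^*$ for $p<P$, the vectors $G_\beta\Phi_\beta u^*$, and the products of $u^*$ with the described codewords. These are at most $d/4+d/4+K\le3d/4$ fixed linear measurements. So the final point $u$ is independent of the projection of $u^*$ onto a fixed subspace of dimension $d/4$. Giving up requires $\|u-u^*\|\le1/\Lambda$, which has probability at most $e^{-d/4}$ by Fact 4. The union bound proves (c). □

**Theorem 2** *For all $0<\gamma<1$ and $C>0$ there is a constant $a$ such that the following holds for all sufficiently large $n$. Let $n\le M\le n^{2-\gamma}$ and $n^{-C}\le\varepsilon\le1/2$. There is an instance with at most $n$ variables and $\alpha=2$ on which every randomized black-box technique with $M$ bits and at most*
$$\frac{n^2}{M\varepsilon^2\log^an}$$
*calls succeeds with probability less than $1/3$ against some deterministic verifier with state.*

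*Proof* Suppose first that an admissible $s$ exists, and take the smallest one. By (7) and the choice of $P$, the value $s=k$ gives $\delta_0\le n^{-C}$ and is not admissible. Hence $\delta_0\le2^P\Lambda^6\varepsilon$ for our choice, and (7) yields
$$(d/s)^{P-1}\ge\frac1{k\varepsilon^2\Lambda^{O(1)}}.$$

The technique makes at most $n/\varepsilon^2$ calls, and it can succeed only after the verifier has given up. Assume the conclusions of Lemma 4. By (c), success requires a complete epoch of level $P$. By (a), every window of level $p+1$ contains at least $dk/(\Lambda sK)-2\ge d/(2\Lambda^2s)$ disjoint windows of level $p$. By (b), success therefore requires at least
$$\Big(\frac d{2\Lambda^2s}\Big)^{P-1}\frac d{4\Lambda}\ge\frac d{k\varepsilon^2\Lambda^{O(1)}}\ge\frac{n^2}{M\varepsilon^2\log^{O(1)}n}$$
calls. For large $a$, the technique thus succeeds with probability $o(1)$ over its random string and the hidden data. By averaging, some fixed choice of the hidden data gives the required verifier.

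Now suppose that no $s$ is admissible. Taking $s=d/\Lambda^3$ in (7) gives $\varepsilon^{-2}\le k\Lambda^{O(1)}$. So $n^2/(M\varepsilon^2)\le n\Lambda^{O(1)}$, and it suffices to prove a bound of $\Omega(n)$.

Take $\nu=\lfloor n/2\rfloor$ disjoint pairs of variables and let $x^*=(2/\nu)\mathbf 1$. Let $X$ be the smallest polytope with the packing property that contains $x^*$ and the pairs. The heaviest pair is always a valid answer. After $T$ calls, give size $1/2$ to the variables in returned pairs and size 1 to the others. Every usable outcome has size at most 1, whereas $y$ has size at least $2-T/\nu$. Since $\varepsilon\le1/2$, success requires $T\ge\nu/2$. □

Running Algorithm 1 with accuracy $\varepsilon/5$ and the largest $k\le1/\varepsilon$ that fits into memory gives the tradeoff.

**Corollary 1** *Fix $0<\gamma<1$ and $C>0$, and let $n\log^3n\le M\le n^{2-\gamma}$ and $n^{-C}\le\varepsilon\le n/M$. For black-box techniques with $M$ bits and verifiers with state, the worst-case number of calls needed to succeed with probability $2/3$ is $n^2/(M\varepsilon^2)$, up to a factor of $\log^{O(1)}n$.*

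The proof of Theorem 2 shows that no suitable lottery over the collected answers exists. The bound therefore remains true if the weights are computed afterwards with unlimited memory. For a deterministic technique that never repeats a query, the state of the verifier can also be removed, since the answers along its run extend to a single function of the query. We do not know whether Theorem 2 holds for all techniques against verifiers without state. The tradeoff for $\varepsilon>n/M$ also remains open.

## References

Bichler M, Fadaei S, Kraft D. Fast convex decomposition for algorithmic mechanism design. Manuscript

Blanchard M (2024) Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720

Carmon Y, Jin Y, Sidford A, Tian K (2019) Variance reduction for matrix games. In: NeurIPS

Carr R, Vempala S (2000) Randomized metarounding. In: STOC, pp 58–62

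Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol 1, pp 317–366

Diakonikolas J, Kornowski G (2026) Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805

Elbassioni K, Mehlhorn K, Ramezani F (2016) Towards more practical linear programming-based techniques for algorithmic mechanism design. Theory of Computing Systems 59(4):641–663

Guruswami V, Xing C (2013) List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. In: STOC

Kashin BS (1977) Diameters of some finite-dimensional sets and classes of smooth functions. Izv Akad Nauk SSSR Ser Mat 41(2):334–351

Klein P, Young NE (2015) On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM Journal on Computing 44(4):1154–1172

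Kraft D, Fadaei S, Bichler M (2014) Fast convex decomposition for truthful social welfare approximation. In: WINE, pp 120–132

Lavi R, Swamy C (2011) Truthful and near-optimal mechanism design via linear programming. Journal of the ACM 58(6):25

Ledoux M (2001) The Concentration of Measure Phenomenon. American Mathematical Society

Lee YT, Sidford A, Wong SC (2015) A faster cutting plane method and its implications for combinatorial and convex optimization. arXiv:1508.04874

Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. Random Structures and Algorithms 30(3):307–358

Marsden A, Sharan V, Sidford A, Valiant G (2022) Efficient convex optimization requires superlinear memory. arXiv:2203.15260

Menart M, Nikolov A, Shamir O (2026) Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827

Nemirovski A (2004) Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM Journal on Optimization 15(1):229–251

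Vaidya PM (1996) A new algorithm for minimizing convex functions over convex sets. Mathematical Programming 73:291–341

Woodworth B, Srebro N (2019) Open problem: the oracle complexity of convex optimization with limited memory. arXiv:1907.00762

Yu J, Blanchard M (2026) Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320
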